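# On No-Regret Learning with Private Discount Factors in Selfish Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the repeated non-atomic routing game, play approaches the set of Nash equilibria in the Cesàro sense when all players have sublinear regret under one shared discount sequence. We ask what remains of this guarantee when the sequence is not shared. For finitely many discount sequences we give an exact criterion, called compatibility, which does not involve the network. If the sequences are compatible, then in every routing game a subsequence of no-regret play converges to the equilibrium set, as do suitable averages. If they are not, some no-regret play stays away from equilibrium on every day and on average. This converse holds in every game with strictly increasing congestion functions and a non-pure equilibrium, provided each population contains users of each sequence. For sequences of order $t^{-\alpha}$ with $\alpha<1$, we reduce compatibility to a test on an explicit series. Finally, when every player may have her own sequence, subject only to $\gamma_t\ge t^{-\alpha-o(1)}$ with $\alpha<1$, we determine all possible limits of no-regret play. They are the flows in which at most a fraction $\alpha$ of each population uses non-shortest paths.

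## 1. Introduction

No-regret learning is a standard explanation of how traffic reaches equilibrium, because it makes almost no assumption about the algorithm each driver uses. Blum, Even-Dar and Ligett [3] showed that sublinear regret implies approximate equilibrium on most days. Krichene, Drighès and Bayen [8, 9] weighted the loss of day $t$ by a discount factor $\gamma_t$. They proved that sublinear discounted regret implies convergence of the averages, and of a dense subsequence, to the set $\mathcal N$ of Nash equilibria.

In that model players may use different algorithms, but they all use the same sequence $(\gamma_t)$. Yet a discount sequence is a personal time preference, or a personal schedule of learning rates. We therefore ask: *how far must players agree on the value of time for the absence of regret to force equilibrium?*

Heterogeneity has been studied for particular algorithms. Convergence of mirror descent with population-dependent learning rates is proved in [10], and with stochastic losses and rates $\theta_k t^{-\alpha_k}$ in [11]. Weighted regret is related to coarse correlated equilibria of general games in [2]. To our knowledge, no earlier work determines which families of discount sequences make the regret guarantee itself sufficient.

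The obstruction is a form of arbitrage. A player who has done better than every fixed path holds a credit. When her discount factor drops, this credit grows relative to current losses, as if it earned interest. Players can also pass credit to one another, by choosing who takes the faster road on a given day. If the credit is always held by the player about to earn the most, the interest may pay for a permanent departure from equilibrium.

Gains from trade between players of different patience are familiar from the repeated games of Lehrer and Pauzner [12]. Our duality argument parallels the characterization of common priors by the absence of trade [13]. The comparison of weighted means by summation by parts is classical [4].

Section 2 gives the model, and Section 3 defines compatibility. Section 4 shows that compatibility is sufficient for approaching $\mathcal N$, and that it is necessary in the games described in the abstract. Section 5 gives an explicit test. For example, among three doubling-trick schedules whose first epochs last 4, 5 and 6 days, any two are compatible but the three together are not. Section 6 characterizes the limits of play under individual discount sequences.

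The negative results concern the class of all no-regret algorithms. The players in our constructions follow a calendar, and we make no claim that a particular algorithm such as Hedge fails to converge.

## 2. Online learning in the routing game

### 2.1 The routing game

The players form a non-atomic probability space $(\mathcal X,m)$, partitioned into populations $\mathcal X_1,\dots,\mathcal X_K$ of masses $m_k>0$. Population $k$ has a finite set $\mathcal P_k$ of simple paths from its origin to its destination. A flow is an element $\mu$ of $\Delta=\prod_k\Delta^{\mathcal P_k}$. Its edge loads and path losses are
$$(M\mu)_e=\sum_k m_k\sum_{p\ni e}\mu^k_p,\qquad \ell^k_p(\mu)=\sum_{e\in p}c_e\big((M\mu)_e\big).$$
The congestion functions $c_e$ are continuous and nondecreasing, and all path losses lie in $[0,1]$.

A flow is a Nash equilibrium if each population uses only its shortest paths. By [1], $\mathcal N$ is the set of minimizers of the convex potential
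$$V(\mu)=\sum_e\int_0^{(M\mu)_e}c_e(v)\,dv,\qquad \nabla_{\mu^k}V=m_k\,\ell^k .$$
We write $V_*$ for its minimum. By compactness, a sequence of flows converges to $\mathcal N$ if and only if its potential tends to $V_*$.

### 2.2 Discounted regret

On day $t=1,2,\dots$, player $x\in\mathcal X_k$ uses a distribution $\pi^{(t)}(x)\in\Delta^{\mathcal P_k}$, measurable in $x$. The resulting flow is $\mu^{k(t)}=m_k^{-1}\int_{\mathcal X_k}\pi^{(t)}dm$. Her instantaneous regret against path $p$ is
$$r^{(t)}_p(x)=\big\langle\pi^{(t)}(x),\ell^k(\mu^{(t)})\big\rangle-\ell^k_p(\mu^{(t)}).$$

A *discount sequence* is a positive nonincreasing sequence $\gamma$ with $\Gamma_T=\sum_{t\le T}\gamma_t\to\infty$. Each player has her own, denoted $\gamma(x)$ and measurable in $x$.

**Definition 1 (No-regret play).** The discounted regret of $x$ is $R^{(T)}(x)=\max_p\sum_{t\le T}\gamma_t(x)r^{(t)}_p(x)$. A play is *no-regret* if $\limsup_T R^{(T)}(x)/\Gamma_T(x)\le0$ for almost every $x$.

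**Remark 1.** Every no-regret play is generated by algorithms that have sublinear discounted regret against all loss sequences. Each player follows the given play as long as her regret does not exceed its value along that play. Otherwise she switches permanently to regret matching [5], applied to her discounted regrets. Under that rule the squared norm of the positive part of the regret vector grows by at most $|\mathcal P_k|\gamma_t^2$ per day. The additional regret is thus at most $(|\mathcal P_k|\gamma_1\Gamma_T)^{1/2}$.

Fix $\mu^*\in\mathcal N$, and for $x\in\mathcal X_k$ let $r^{(t)}_*(x)=\sum_p\mu^{*k}_p r^{(t)}_p(x)\in[-1,1]$. By convexity,
$$0\le G_t:=V(\mu^{(t)})-V_*\le\int_{\mathcal X}r^{(t)}_*\,dm. \tag{1}$$

A *taper* is a nonnegative, nonincreasing, finitely supported sequence. Products of sequences are taken termwise.

**Lemma 1.** Suppose $\sum_{t\le T}\gamma_tr_t\le\delta\Gamma_T+C$ for all $T$. Then every taper $u$ satisfies
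$$\sum_tu_t\gamma_tr_t\le\delta\|u\gamma\|_1+Cu_1 .$$

*Proof.* Multiply the $T$-th inequality by $u_T-u_{T+1}\ge0$ and sum over $T$. ∎

## 3. Compatible discount sequences

In Sections 3 to 5 there are finitely many discount sequences $\gamma^1,\dots,\gamma^n$. A player who uses $\gamma^i$ has *type* $i$.

By Lemma 1, type $i$ controls its regret under every weighting $u\gamma^i$ with $u_1$ small. Compatibility asks that the types nearly share one such weighting.

**Definition 2 (Compatibility).** For a finitely supported sequence $w$ and tapers $u=(u^1,\dots,u^n)$, let
$$D(w,u)=\sum_{i=1}^n\big(u^i_1+\|u^i\gamma^i-w\|_1\big).$$
The discount sequences are *compatible* if $\inf D(w,u)=0$, where the infimum is over all tapers $u$ and all finitely supported probability vectors $w$.

**Definition 3 (Arbitrage).** An *arbitrage* is a family of sequences $a^1,\dots,a^n$ such that, for some $A<\infty$ and all $i,t,T$,
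$$|a^i_t|\le A,\qquad\sum_{i}a^i_t=1,\qquad\sum_{t\le T}\gamma^i_ta^i_t\le A. \tag{2}$$

An arbitrage divides one unit of regret among the types every day, while the discounted total of each type stays bounded above.

**Proposition 1.** The discount sequences are compatible if and only if they admit no arbitrage.

*Proof.* Let $a$ be an arbitrage, $w$ a finitely supported probability vector and $u$ a family of tapers. Lemma 1 gives
$$1=\sum_i\sum_tw_ta^i_t\le\sum_i\big(Au^i_1+A\|u^i\gamma^i-w\|_1\big)=A\,D(w,u).$$
So the sequences are not compatible.

Conversely, suppose they are not compatible. By homogeneity there is an $A$ such that
$$\sum_tw_t\le A\,D(w,u) \tag{3}$$
for all tapers and all finitely supported $w\ge0$. The inequality extends to signed $w$, because replacing $w$ by its positive part does not decrease the left side or increase the right side.

Fix a horizon $N$, and suppose that (2) has no solution for $t,T\le N$. By strict separation, there are multipliers $\lambda^i_T\ge0$ and $w_t\in\mathbb R$ such that
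$$\sum_{i}\sum_{T\le N}\lambda^i_T\Big(\sum_{t\le T}\gamma^i_ta^i_t-A\Big)+\sum_{t\le N}w_t\Big(1-\sum_ia^i_t\Big)>0$$
for all $a\in[-A,A]^{nN}$. Put $u^i_t=\sum_{t\le T\le N}\lambda^i_T$, which is a taper. The minimum of the left side over the cube is $\sum_tw_t-A\,D(w,u)$, and this contradicts (3).

Hence (2) is solvable for every horizon with the same $A$. A diagonal argument gives an arbitrage. ∎

## 4. Convergence to Nash equilibria

### 4.1 Compatible sequences

**Theorem 1.** Suppose $\gamma^1,\dots,\gamma^n$ are compatible, and choose probability vectors $w^N$ and tapers $u^N$ with $D(w^N,u^N)\to0$. Then in every routing game, for every assignment of types and every no-regret play,
$$\lim_{N\to\infty}\sum_tw^N_tG_t=0 .$$
Consequently the averages $\sum_tw^N_t\mu^{(t)}$ converge to $\mathcal N$, and so does a subsequence of $(\mu^{(t)})$.

*Proof.* Let $\rho^i_t\in[-1,1]$ be the integral of $r^{(t)}_*$ over the players of type $i$. Fatou's lemma gives
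$$\limsup_T\frac1{\Gamma^i_T}\sum_{t\le T}\gamma^i_t\rho^i_t\le0 .$$
So for each $\delta>0$ there is a $C\ge0$ with $\sum_{t\le T}\gamma^i_t\rho^i_t\le\delta\Gamma^i_T+C$ for all $i$ and $T$. By (1) and Lemma 1, for a probability vector $w$ and tapers $u$,
$$\sum_tw_tG_t\le\sum_i\Big(\|u^i\gamma^i-w\|_1+\delta\|u^i\gamma^i\|_1+Cu^i_1\Big)\le n\delta+(1+\delta+C)\,D(w,u).$$
Apply this to $(w^N,u^N)$, let $N\to\infty$, and then let $\delta\to0$.

The averages converge to $\mathcal N$ by convexity of $V$. Also $w^N_t\le(1+\gamma^1_1)D(w^N,u^N)$, so the weight of any finite set of days vanishes. Therefore $\liminf_tG_t=0$. ∎

**Remark 2.** Suppose a positive, non-summable sequence $w$ makes every ratio $w/\gamma^i$ nonincreasing. Let $w^N$ be the normalized restriction of $w$ to $[1,N]$, and let $u^{N,i}=w^N/\gamma^i$. Then $D(w^N,u^N)\to0$, so the sequences are compatible. By Theorem 1, the days spent at distance more than $\varepsilon$ from $\mathcal N$ have $w$-density zero, for every $\varepsilon>0$. For $n=1$ and $w=\gamma^1$ this is the result of [8].

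### 4.2 Incompatible sequences

The converse does not require a specially designed network.

**Theorem 2.** Suppose $\gamma^1,\dots,\gamma^n$ are not compatible. Consider any routing game in which

- the congestion functions are strictly increasing,
- some Nash equilibrium splits some population over more than one path, and
- every population contains a positive mass of every type.

Then there is a play with the following properties.

(a) There is a $T_0$ such that $R^{(T)}(x)\le0$ for all players $x$ and all $T\ge T_0$.

(b) $\inf_td(\mu^{(t)},\mathcal N)>0$.

(c) For every discount sequence $\gamma$, the averages $\Gamma_T^{-1}\sum_{t\le T}\gamma_t\mu^{(t)}$ converge to a point outside $\mathcal N$.

*Proof.* The flow will alternate between the equilibria of two games with small fictitious tolls. An arbitrage then decides which types take the faster paths.

**Step 1: two flows near equilibrium.** Since $\mathcal N$ is convex, it contains a flow $\mu^*$ whose support contains that of every equilibrium. Choose two paths used by one population under $\mu^*$, and an edge $e$ that belongs to exactly one of them. Define
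$$q_k(\mu)=\sum_{p\ni e}\mu^k_p,\qquad S=\{k:0<q_k(\mu^*)<1\},\qquad Q(\mu)=\sum_{k\in S}m_kq_k(\mu).$$
The set $S$ is nonempty.

The potential is strictly convex in the edge loads, so $M\mu$ is constant on $\mathcal N$. For $k\notin S$, the function $q_k$ is constant on $\mathcal N$ by the choice of $\mu^*$. Hence the linear map $L=(M,Q)$ is constant on $\mathcal N$.

For $\tau\in\mathbb R$, let $\nu^\tau$ minimize $V+\tau Q$ on $\Delta$. Then $V(\nu^\tau)\le V_*+|\tau|$, so $L\nu^\tau\to L\mu^*$ as $\tau\to0$.

By Hoffman's bound [7], there is a constant $H$ such that every nonempty set $\{\mu\in\Delta:L\mu=y\}$ is within distance $H\|y-L\mu^*\|$ of $\mu^*$. Since $V+\tau Q$ depends only on $L\mu$, we can therefore choose minimizers $\mu^\tau$ with $\mu^\tau\to\mu^*$ as $\tau\to0$.

Let $\chi^k_p=1$ if $k\in S$ and $e\in p$, and $\chi^k_p=0$ otherwise. The optimality conditions give numbers $\lambda^\tau_k$ such that
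$$\ell^k_p(\mu^\tau)\ge\lambda^\tau_k-\tau\chi^k_p,\quad\text{with equality on the support of }\mu^\tau. \tag{4}$$

Fix $\kappa,\tau_0>0$ such that $q_k(\mu^\tau)\in[\kappa,1-\kappa]$ for all $k\in S$ and $|\tau|\le\tau_0$. For such $\tau$, each population in $S$ uses paths through $e$ and paths avoiding $e$. By (4), the loss of the latter exceeds that of the former by exactly $\tau$. This has two consequences.

First, $\mu^\tau\notin\mathcal N$ for $0<|\tau|\le\tau_0$.

Second, $\tau\mapsto Q(\mu^\tau)$ is injective on $[-\tau_0,\tau_0]$. Indeed, if $Q(\mu^\tau)=Q(\mu^{\tau'})$, then the two flows have equal potential, and $\mu^\tau$ also minimizes $V+\tau'Q$. The difference of losses then equals both $\tau$ and $\tau'$.

**Step 2: the play.** By Proposition 1 there is an arbitrage $a$, with constant $A$. Let $\sigma_{ki}$ be the share of type $i$ in population $k$, and set
$$\sigma=\min_{k,i}\sigma_{ki}>0,\qquad\varepsilon=\frac{\kappa\sigma}{2(A+1)} .$$
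Choose $\tau\in(0,\tau_0]$ so small that, for each $k\in S$, the function $v\mapsto q_k(\mu^v)$ varies by at most $\varepsilon/(2n)$ on $[-\tau,\tau]$. By injectivity, we can then choose
$$\tau'\in\big[(1-\tfrac{\varepsilon}{2n})\tau,\ \tau\big]\quad\text{with}\quad Q(\mu^{\tau})+Q(\mu^{-\tau'})\ne2Q(\mu^*). \tag{5}$$
Let $\tau_t=\tau$ on odd days and $\tau_t=-\tau'$ on even days.

On day $t$, every player of a population $k\notin S$ uses the $k$-th component of $\mu^{\tau_t}$. A player of type $i$ in a population $k\in S$ takes a path through $e$ with probability
$$z^{ki}_t=q_k(\mu^{\tau_t})-\frac{\tau}{\tau_t}\cdot\frac{\varepsilon}{\sigma_{ki}}\Big(a^i_t-\frac1n\Big).$$
Given whether she uses $e$, she draws her path from the corresponding conditional distribution of her population under $\mu^{\tau_t}$.

Since $|\tau/\tau_t|\le2$, the correction term is at most $\kappa$ in absolute value, so $z^{ki}_t\in[0,1]$. Moreover $\sum_i\sigma_{ki}z^{ki}_t=q_k(\mu^{\tau_t})$. The resulting flow is therefore $\mu^{(t)}=\mu^{\tau_t}$, which proves (b).

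For every discount sequence $\gamma$, we have $|\sum_{t\le T}(-1)^t\gamma_t|\le\gamma_1$. The averages thus converge to $\frac12(\mu^\tau+\mu^{-\tau'})$. By (5) this point is outside $\mathcal N$, which proves (c).

**Step 3: the regret.** By (4), players in a population $k\notin S$ always use shortest paths, so their regret is nonpositive.

A player of type $i$ in a population $k\in S$ has loss $\lambda^{\tau_t}_k-\tau_tz^{ki}_t$. For any path $p$, (4) gives
$$r^{(t)}_p\le\tau_t(\chi^k_p-z^{ki}_t)=h_t+\frac{\tau\varepsilon}{\sigma_{ki}}\Big(a^i_t-\frac1n\Big),\qquad h_t:=\tau_t\big(\chi^k_p-q_k(\mu^{\tau_t})\big).$$
The sequence $h_t$ has period two, and $|h_t|\le\tau$. Its mean is
$$\bar h=\frac\tau2\big(q_k(\mu^{-\tau'})-q_k(\mu^{\tau})\big)+\frac{\tau-\tau'}2\big(\chi^k_p-q_k(\mu^{-\tau'})\big)\le\frac{\tau\varepsilon}{2n}.$$
Using the bound on alternating sums, then (2) and $\sigma\le\sigma_{ki}\le1$, we obtain
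$$\sum_{t\le T}\gamma^i_tr^{(t)}_p\le\bar h\,\Gamma^i_T+\tau\gamma^i_1+\frac{\tau\varepsilon}{\sigma_{ki}}\Big(A-\frac{\Gamma^i_T}n\Big)\le\tau\Big(\gamma^i_1+\frac{\varepsilon A}{\sigma}\Big)-\frac{\tau\varepsilon}{2n}\Gamma^i_T .$$
The right side tends to $-\infty$, which proves (a). ∎

The simplest instance has two parallel links with $c_e(v)=v$. The types can then be viewed as $n$ populations sharing these links, each with its own discount sequence. Because of (a), requiring faster decay of the regret bounds cannot restore convergence.

## 5. An explicit test for compatibility

### 5.1 The series criterion

Extend the discount sequences to real $s\ge1$ by $\gamma^i(s)=\gamma^i_{\lfloor s\rfloor}$. For $b>1$, define
$$g_b(s)=\min_i\frac{\gamma^i(bs)}{\gamma^i(s)},\qquad Y_b(s)=\sum_{j\ge1}b^j\prod_{l=0}^{j-1}g_b(b^ls)\in(0,\infty].$$
Here $1/g_b(s)$ is the best return on credit held from time $s$ to time $bs$. The series measures the credit needed to pay for all future days. It satisfies
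$$Y_b(s)=b\,g_b(s)\big(1+Y_b(bs)\big). \tag{6}$$

**Theorem 3.**

(a) If $Y_b$ is bounded on $[1,\infty)$ for some $b>1$, the discount sequences are not compatible.

(b) Suppose $\Gamma^i_T=O(T\gamma^i_T)$ for each $i$, as is the case when $\gamma^i_t\asymp t^{-\alpha_i}$ with $\alpha_i<1$. If $Y_b$ is unbounded for every $b>1$, the sequences are compatible.

*Proof.* (a) Write $Y=Y_b$. For $s\ge1$, let $\iota(s)$ be the least index attaining the minimum in $g_b(s)$, and let $\iota(s)=1$ for $s<1$. Define
$$a^i(s)=(1+Y(s))\,\mathbf 1_{\{\iota(s/b)=i\}}-Y(s)\,\mathbf 1_{\{\iota(s)=i\}},\qquad s\ge1.$$
These functions are bounded and sum to one. The second term is a deposit with type $\iota(s)$, and the first withdraws the deposit made at time $s/b$.

For $T\ge b$, a change of variables and (6) give
$$\int_b^T\gamma^i(s)(1+Y(s))\mathbf 1_{\{\iota(s/b)=i\}}\,ds=\int_1^{T/b}\gamma^i(s)Y(s)\mathbf 1_{\{\iota(s)=i\}}\,ds .$$
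So every withdrawal after time $b$ is cancelled by an earlier deposit. For all $T\ge1$, it follows that
$$\int_1^T\gamma^i(s)a^i(s)\,ds\le(b-1)\gamma^i_1(1+\sup Y).$$
Since $\gamma^i$ is constant on $[t,t+1)$, the numbers $a^i_t=\int_t^{t+1}a^i(s)\,ds$ form an arbitrage. Proposition 1 concludes.

(b) Let $\Gamma^i_T\le CT\gamma^i_T$ for all $i$ and $T$. Fix $b\in(1,2]$ and $B>0$, and choose $s_0$ with $Y_b(s_0)>B$. Put
$$s_j=b^js_0,\qquad\omega_j=\prod_{l<j}g_b(s_l),\qquad\omega_0=1,$$
and choose $N$ with $\sum_{j=1}^Nb^j\omega_j\ge B$.

Define functions on $[1,\infty)$ as follows.

- On $[1,s_0)$, let $w=0$ and $u^i=1/\gamma^i(s_0)$.
- On $[s_j,s_{j+1})$, for $0\le j\le N$, let $w=\omega_j$ and $u^i=\omega_j/\gamma^i(s_j)$.
- On $[s_{N+1},\infty)$, let $w=u^i=0$.

Each $u^i$ is nonincreasing, by the definition of $g_b$. The total weight is
$$W=\int w=(b-1)\sum_{j=0}^Ns_j\omega_j\ge(b-1)s_0B .$$

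On $[s_j,s_{j+1})$, with $j\le N$, we have $\omega_{j+1}\le u^i\gamma^i\le\omega_j$. Summation by parts gives
$$\int_{s_0}^\infty|u^i\gamma^i-w|\le(b-1)\sum_{j=0}^Ns_j(\omega_j-\omega_{j+1})\le(b-1)(s_0+W).$$
The hypothesis on $\Gamma^i$ gives
$$\int_1^{s_0}u^i\gamma^i\le Cs_0,\qquad u^i(1)\le Cs_0/\gamma^i_1 .$$

Now integrate $w/W$ and $u^i/W$ over the intervals $[t,t+1)$. This yields a probability vector and tapers with
$$D\le n(b-1)+\frac{\sum_i(1+C+C/\gamma^i_1)}{(b-1)B}.$$
Let $B\to\infty$, and then let $b\to1$. ∎

### 5.2 Example: step schedules

Fix $\beta>1$. A *step schedule* with exponent $\alpha\in(0,1]$ is a discount sequence that eventually changes only on days $t_1<t_2<\cdots$, where it is multiplied by $\beta^{-\alpha}$, and for which $\log_\beta t_j-j$ converges. The limit modulo one is its *phase*. Such a sequence satisfies $\gamma_t\asymp t^{-\alpha}$.

**Corollary 1.** Consider $r$ step schedules $\gamma^1,\dots,\gamma^r$ with the same $\beta$, distinct phases and exponents $\alpha_1,\dots,\alpha_r$. Add finitely many power laws $(t+t_0)^{-\alpha}$, each with its own $t_0\ge0$ and $\alpha\in[0,1]$. Let $\alpha_0$ be the largest exponent among the power laws, or $0$ if there are none. The family is compatible if and only if $\alpha_0+\alpha_1+\dots+\alpha_r\le1$.

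*Proof.* Let $P=\prod_{i\le r}\gamma^i$ and $\Sigma=\alpha_1+\dots+\alpha_r$, so that $P(s)\asymp s^{-\Sigma}$. If $\alpha_0+\Sigma\le1$, apply Remark 2 with $w_t=t^{-\alpha_0}P(t)$.

Otherwise let $b=\beta^{1/N}$, where $N>r$ is so large that the phases are more than $2/N$ apart and
$$\theta:=\Sigma+\alpha_0(1-1/N)(1-r/N)>1 .$$
For large $s$, the interval $(s,bs]$ contains drops of at most one step schedule. If it contains a drop, then $g_b(s)\le P(bs)/P(s)$. If it does not, then $P(bs)=P(s)$ and $g_b(s)\le b^{-\alpha_0(1-1/N)}$.

Among $j$ consecutive intervals $(b^ls,b^{l+1}s]$, at most $rj/N+O(1)$ contain a drop. The ratios of $P$ telescope, so
$$\prod_{l<j}g_b(b^ls)=O(b^{-j\theta})$$
uniformly in large $s$. Thus $Y_b$ is bounded for large $s$, and by (6) for all $s$. Theorem 3(a) applies. ∎

Power laws alone are therefore always compatible, but small changes can destroy this.

- For $\alpha\in(1/2,1]$, the sequence $t^{-\alpha}$ is incompatible with its own rounding $\beta^{-\alpha\lfloor\log_\beta t\rfloor}$, for every $\beta>1$. Their ratio can be uniformly as close to one as we wish.
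- The sequence $1/(10+t)$, used in the simulations of [8], is incompatible with every step schedule.
- The doubling trick uses the weight $2^{-j/2}$ in epoch $j$, with epochs of lengths $T_1,2T_1,4T_1,\dots$. This is a step schedule with $\beta=2$, exponent $1/2$ and phase $\log_2T_1$. Among $T_1=4,5,6$, any two schedules are compatible, and the three together are not.

**Remark 3.** Convergence is restored if players cannot spend old credit. Suppose each player satisfies $\Gamma_T=O(T\gamma_T)$ and a discounted form of the adaptive regret condition of [6]:
$$\max_p\max_{T'\le T}\sum_{t=T'}^T\gamma_tr^{(t)}_p\le o(\Gamma_T).$$
With the convention $1/\gamma_0=0$,
$$\sum_{t\le T}r^{(t)}_p=\sum_{T'\le T}\Big(\frac1{\gamma_{T'}}-\frac1{\gamma_{T'-1}}\Big)\sum_{t=T'}^T\gamma_tr^{(t)}_p\le\frac{o(\Gamma_T)}{\gamma_T}=o(T).$$
All players then have sublinear undiscounted regret, and Remark 2 applies with $w\equiv1$.

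## 6. Limits of play under individual discount sequences

We now allow infinitely many discount sequences, and ask how far from equilibrium the play can settle. Fix $\alpha\in[0,1)$.

**Definition 4.** A profile of discount sequences is *$\alpha$-patient* if $\gamma_t(x)\ge t^{-\alpha-o(1)}$ for almost every $x$, where the $o(1)$ term may depend on $x$. We write $\mathcal N_\alpha$ for the set of flows $\mu$ in which every population puts at most a fraction $\alpha$ of its mass on paths that are not shortest under $\ell(\mu)$.

In particular $\mathcal N_0=\mathcal N$.

**Theorem 4.** The following hold in every routing game.

(a) Every no-regret play with an $\alpha$-patient profile satisfies
$$\limsup_{T\to\infty}\frac1{\log T}\sum_{t\le T}\frac{G_t}t\le\alpha .$$

(b) A flow $\mu$ is the limit of some no-regret play with some $\alpha$-patient profile if and only if $\mu\in\mathcal N_\alpha$. In that case one can arrange that $\mu^{(t)}=\mu$ for all $t$, and that $\gamma_t(x)=t^{-\alpha+o(1)}$ for all $x$.

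The next lemma says that such a player can ignore at most a fraction $\alpha$ of the days, measured on a logarithmic scale.

**Lemma 2.** Let $\gamma$ be a discount sequence with $\gamma_t\ge t^{-\alpha-o(1)}$. There are numbers $\theta_t\in(0,1]$ such that
$$\sum_{t\le T}\frac{1-\theta_t}t\le(\alpha+o(1))\log T, \tag{7}$$
and such that every bounded sequence $(r_t)$ with $\sum_{t\le T}\gamma_tr_t\le o(\Gamma_T)$ satisfies
$$\sum_{t\le T}\frac{\theta_tr_t}t\le o(\log T). \tag{8}$$

*Proof.* Let $F_t=\max_{s\le t}s\gamma_s$ and $\theta_t=t\gamma_t/F_t$. Lemma 1, with the taper $u_t=\mathbf 1_{\{t\le T\}}/F_t$, gives (8).

Let $t\ge2$. If $\theta_t<1$, then $F_t=F_{t-1}$. If $\theta_t=1$, then $F_t=t\gamma_t\le\frac t{t-1}F_{t-1}$. In both cases $\log(F_t/F_{t-1})\le\theta_t/(t-1)$. Summing over $t$,
$$\sum_{t\le T}\frac{\theta_t}t\ge\log\frac{F_T}{F_1}-1\ge(1-\alpha-o(1))\log T,$$
which gives (7). ∎

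*Proof of Theorem 4.* (a) For almost every $x$, Lemma 2 and the bound $r^{(t)}_*\le1$ give
$$\sum_{t\le T}\frac{r^{(t)}_*(x)}t\le(\alpha+o(1))\log T.$$
Integrate over $x$, and apply Fatou's lemma and (1).

(b) *Necessity.* Suppose $\mu^{(t)}\to\mu$. Fix a population $k$ that has a non-shortest path under $\ell(\mu)$. Let $p$ be one of its shortest paths, and let $\kappa>0$ be the smallest excess loss of a non-shortest path. Let $\psi_t(x)$ be the probability that $x$ assigns on day $t$ to the paths that are non-shortest under $\ell(\mu)$.

By continuity of the losses, $r^{(t)}_p(x)\ge\kappa\psi_t(x)-o(1)$. Hence (8) gives $\sum_{t\le T}\theta_t\psi_t(x)/t=o(\log T)$ for almost every $x\in\mathcal X_k$. Together with (7),
$$\sum_{t\le T}\frac{\psi_t(x)}t\le(\alpha+o(1))\log T .$$
The average of $\psi_t$ over $\mathcal X_k$ converges to the mass that $\mu^k$ puts on non-shortest paths. By Fatou's lemma, this mass is at most $\alpha$.

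*Sufficiency.* If $\alpha=0$, let everyone play $\mu$, with $\gamma_t=1/\log(t+1)$. Now suppose $\alpha>0$ and $\mu\in\mathcal N_\alpha$. Let $\zeta^k$ be $\mu^k$ conditioned on the shortest paths. Then
$$\mu^k=(1-\alpha)\zeta^k+\alpha\xi^k$$
for some $\xi^k\in\Delta^{\mathcal P_k}$.

Since $m$ is non-atomic, we can give the players labels $\phi\in[0,1)$ that are uniformly distributed within each population. For a player with label $\phi$ and for $j\ge1$, set
$$T_j=e^{(j+\phi)^2},\qquad L_j=(j+\phi+\alpha)^2-(j+\phi)^2 .$$
Her $j$-th *leave* consists of the days in $[T_j,T_je^{L_j})$. It ends before $T_{j+1}$, since $\alpha<1$.

For $t<e^4$, every player uses $\mu^k$. Afterwards a player uses $\xi^k$ while on leave, and $\zeta^k$ otherwise. On a day $t\ge e^4$, she is on leave exactly when the fractional part of $\sqrt{\log t}-\phi$ is less than $\alpha$. This holds for a fraction $\alpha$ of each population, so $\mu^{(t)}=\mu$ for all $t$.

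Let her discount factor be $y_0=1$ before $T_1$, and
$$y_j=\prod_{l\le j}l^{-2}e^{-L_l}\quad\text{on }[T_j,T_{j+1}).$$
On this interval $\log t=j^2+O(j)$ and $-\log y_j=\alpha j^2+O(j\log(j+1))$. Thus $\gamma_t=t^{-\alpha+o(1)}$.

After the initial days, her instantaneous regret is at most one on leave and at most zero otherwise. The total weight of the $j$-th leave is at most
$$T_je^{L_j}y_j=T_jy_{j-1}/j^2 .$$
At least $T_j/2$ days precede $T_j$, each of weight at least $y_{j-1}$. So the weight of the $j$-th leave is at most $2\Gamma_T/j^2$ whenever $T\ge T_j$. For every $J$, it follows that
$$R^{(T)}\le C_J+2\Gamma_T\sum_{j>J}j^{-2},$$
where $C_J$ does not depend on $T$. The play is therefore no-regret. ∎

The constant in (a) cannot be improved. On two links with constant losses $0$ and $1$, the flow that puts mass $\alpha$ on the second link lies in $\mathcal N_\alpha$ and has potential gap $\alpha$.

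For $\alpha=0$, part (a) gives convergence to $\mathcal N$ in logarithmic density, however many discount sequences are in use. For $\alpha=1/2$, part (b) shows that the social optimum of Pigou's network, with losses $v$ and $1$, can be played forever without regret.

## 7. Summary

For finitely many discount sequences, no-regret play approaches equilibrium in all routing games, along a subsequence, exactly when the sequences are compatible. The same criterion is exact in each individual game that satisfies the hypotheses of Theorem 2. For $\alpha$-patient individual sequences, the possible limits of play are exactly the flows in $\mathcal N_\alpha$.

Two cases are left open: the exact criterion for a given game whose only equilibrium is pure, and the exact criterion for a given network in which each origin–destination pair contains only some of the types. It would also be interesting to know whether a natural learning rule can find an arbitrage without a shared calendar.
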